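\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Tp}{\mathcal{T}_p}
\newcommand{\Pab}{\mathcal{P}_{a,b}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}

\title{Learning Schatten--von Neumann Operators\\ from Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabaghi, de Hoop and Dokmani\'c proved that empirical risk minimization (ERM) over a ball of $p$-Schatten--von Neumann operators has excess risk $O(N^{-\min\{1/2,1/p\}})$ on bounded data. We replace boundedness by $a$ moments of the input and $b$ moments of the output, and find the minimax exponent for all $1\le p<\infty$ and $2\le a,b\le\infty$. The exponent has six phases. Our bounds match up to constants inside each phase, and up to one logarithm on the boundaries. For every $p>2$, four moments already give a polynomially faster rate than the one above, with high probability. We also find the exact rate of ERM, and show that no rule with values in the ball improves on it. When the input has only two moments, such rules have no uniform rate at all, whereas a mixture of ridge resolvents, fitted separately on shells of the input space, has a polynomial rate for every $b>2$.
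\end{abstract}

\section{Introduction}

Regression between function spaces is possible without a model for the data, provided that the competing operators have decaying singular values. Tabaghi, de Hoop and Dokmani\'c \cite{TdHD} made this precise for balls in the Schatten--von Neumann classes. Their theorem concerns one estimator, ERM, and requires every input and output to lie in a fixed ball. This excludes even Gaussian signals and noise, and leads to two questions:
\begin{enumerate}
\item What is the best possible excess risk when only a few moments of the data are controlled?
\item Does ERM attain it, and if not, which computable estimator does?
\end{enumerate}
We answer the first question with an explicit exponent, valid for all Schatten indices and all pairs of moment orders. The tails interact with the singular values, because rare large inputs can hide a regression problem whose hardest dimension depends on $p$.

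The answer to the second question is that ERM loses a power of the sample size in much of the parameter range. We attain the optimal exponent by grouping the inputs according to their norm. Within a group we run ridge regression, and then correct it using many smaller penalties, each with a small weight.

\subsection{Related work}

Besides \cite{TdHD}, the closest work is by Raman, Subedi and Tewari \cite{RST}. For bounded data they extend the upper bound of \cite{TdHD} to online learning, prove a batch lower bound of order $\max\{N^{-1/(p-1)},N^{-2/p}\}$, and ask for the optimal batch rate. Our lower bounds build on their use of random signs on orthonormal inputs. Other rates for linear operators rest on a model for the data or on source conditions \cite{dHKNS,MMS,CS}.

Heavy tails have been studied extensively for scalar least squares and ridge regression \cite{AC,HS,MMMG}. Nonlinear predictors are known to outperform constrained least squares \cite{VZ}, and rare large inputs are known to defeat linear predictors \cite{Sh,MVZ}. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ} obtain dimension-dependent rates with no assumption on the input, when the conditional second moment of the output is bounded. Here both spaces are infinite-dimensional and only marginal moments are bounded.

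We borrow several tools. Lemma~\ref{lem:ridge} is a stability argument in the manner of \cite{BE}, and the exchangeability step in Lemma~\ref{lem:res} follows \cite{MR}. Raising the confidence by clipping and aggregation is in the spirit of \cite{MVZ}. For this we use a discrete form of Audibert's star estimator \cite{Au}, analyzed as in \cite{LRS}.

\section{Motivation}

\subsection{Unbounded Signals in Imaging}

The usual priors and noise models in imaging have unbounded support, and impulsive noise may have few finite moments. A guarantee for a learned reconstruction map should say how many moments are needed, and on which side. The two sides turn out to behave very differently.

\subsection{Rare Users in Collaborative Filtering}

In operator models of collaborative filtering \cite{ABEV}, many input directions are observed only once. Such an observation may describe a rare user with predictable behavior, or a more frequent user who behaves randomly. This ambiguity drives one of our lower bounds. It also explains why the estimator gives such directions a small but nonzero weight.

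\section{Problem Statement and Main Result}

Let $\mathcal H_x,\mathcal H_y$ be separable infinite-dimensional Hilbert spaces, real or complex. We observe $N$ independent samples from a law $P$ on $\mathcal H_x\times\mathcal H_y$. For $1\le p<\infty$, let $\|T\|_{S_p}$ be the $\ell^p$ norm of the singular values of $T:\mathcal H_x\to\mathcal H_y$, and let $\Tp=\{T:\|T\|_{S_p}\le B\}$. The risk and excess risk of a measurable predictor $f$ are
\[
L(f)=\E\|y-f(x)\|^2,\qquad \Ex(f)=L(f)-\inf_{T\in\Tp}L(T).
\]
A learning rule is \emph{proper} if its output always lies in $\Tp$.

\begin{definition}[Moment class]
For $2\le a,b\le\infty$, $\Pab$ is the set of laws with $(\E\|x\|^a)^{1/a}\le C_x$ and $(\E\|y\|^b)^{1/b}\le C_y$. An infinite exponent means an almost sure bound.
\end{definition}

The setting of \cite{TdHD} is $a=b=\infty$. We take $B=C_x=C_y=1$. In general, rescaling multiplies our upper bounds by $\max\{BC_x,C_y\}^2$ and our lower bounds by $\min\{BC_x,C_y\}^2$. Put $\bar p=\max\{p,2\}$ and
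\[
u=1-\frac2a,\qquad v=1-\frac1a-\frac1b,\qquad w=1-\frac2b,\qquad \theta=\frac1b-\frac1a,
\]
so that $v=w+\theta$ and $u=w+2\theta$. Let $\gamma_p=\min\{\frac2{\bar p+2},\frac2{2\bar p-1}\}$ and
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\min\Big\{\gamma_p,\ \dfrac{w}{1-\bar p\theta}\Big\},& a\le b,\\[3mm]
\min\Big\{\gamma_p,\ \dfrac{u}{1+2\theta},\ v+\dfrac{\theta}{2\bar p-1},\ \dfrac{v}{1-\theta}\Big\},& a>b.
\end{cases}
\end{equation}
Set $\ell_N=\log(eN)$ if $a<\infty$ and at least two entries in \eqref{eq:gamma} attain the minimum, and $\ell_N=1$ otherwise. Our main result is
\[
N^{-\gamma}\ \lesssim\ \inf_{\wh f}\sup_{P\in\Pab}\E\,\Ex(\wh f)\ \lesssim\ \ell_NN^{-\gamma}.
\]
Implied constants depend only on $p,a,b$.

\section{Learnability Theorems}

We fix notation, determine what ERM achieves, and then state the minimax theorem. The proofs are in Section~\ref{sec:proofs}.

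\subsection{Preliminaries}

We write $x^*x'$ for the scalar product and $yx^*$ for the operator $x'\mapsto (x^*x')y$. Brackets $\ip{\cdot,\cdot}$ denote the real part of the scalar product, of vectors or of Hilbert--Schmidt operators. The order on self-adjoint operators is $\preceq$. We set $\Sigma=\E xx^*$ and $\|S\|_\Sigma^2=\E\|Sx\|^2$. For $p\ge2$ and orthonormal $(e_i)$, Jensen's inequality for the spectral measures of $T^*T$ gives
\begin{equation}\label{eq:col}
\sum_i\|Te_i\|^p\le\|T\|_{S_p}^p.
\end{equation}
We use the Clarkson--McCarthy inequality \cite{Mc}: for $1\le q\le2$,
\begin{equation}\label{eq:CM}
\|S+S'\|_{S_q}^q+\|S-S'\|_{S_q}^q\le2\|S\|_{S_q}^q+2\|S'\|_{S_q}^q.
\end{equation}
We also use the Efron--Stein inequality \cite{BLM}. If $X$ is a square-integrable function of independent variables and $X_i$ is a function of all but the $i$th, then $\operatorname{Var}X\le\sum_i\E(X-X_i)^2$.

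\subsection{Optimal Rates for the Hypothesis Class}

\begin{theorem}[Proper Learning]\label{thm:erm}
Let $\gamma_0=\min\{1/\bar p,u,v\}$ and $q=1/(1-\gamma_0)$. For every $P\in\Pab$, an empirical risk minimizer $\wh T_N$ over $\Tp$ satisfies
\[
\big(\E\,\Ex(\wh T_N)^q\big)^{1/q}\le12N^{-\gamma_0}.
\]
Every proper rule $\wh T$ has $\sup_{P\in\Pab}\E\,\Ex(\wh T)\gtrsim N^{-\gamma_0}$.
\end{theorem}

\begin{theorem}[Minimax Rate]\label{thm:main}
Let $1\le p<\infty$, $2\le a,b\le\infty$ and $N\ge1$.
\begin{enumerate}
\item[(i)] The output of Algorithm 2 satisfies $\E\,\Ex(\wh f)\lesssim\ell_NN^{-\gamma}$ for every $P\in\Pab$.
\item[(ii)] For each $0<\delta<1$ there is a rule such that, for every $P\in\Pab$, with probability at least $1-\delta$,
\[
\Ex(\wh f)\lesssim\ell_N\Big(\frac{\log(4/\delta)}N\Big)^{\min\{\gamma,w\}}.
\]
The exponent equals $\gamma$ whenever $b\ge\min\{a,4\}$.
\item[(iii)] Every rule has $\sup_{P\in\Pab}\E\,\Ex(\wh f)\gtrsim N^{-\gamma}$.
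\end{enumerate}
\end{theorem}

\begin{remark}
For $p>2$ we have $\gamma_p>1/p$, and $a=b=4$ gives $\gamma=\gamma_p$ with $\ell_N=1$. Part (ii) therefore improves the rate of \cite{TdHD} while weakening boundedness to four moments. We also have $\gamma=\gamma_p$ for $(a,b)=(\infty,2)$ and $(2,\infty)$. In the latter case $\gamma_0=0$. The exponent $\gamma$ vanishes only at $a=b=2$.
\end{remark}

\begin{remark}\label{rem:conf}
Some restriction in (ii) is necessary. If $a>b$, every rule has excess risk at least $(4N)^{-v}$ with probability at least $3/8$ under some $P\in\Pab$; see the end of Section~\ref{sec:pfmain}. In the last three columns of Table~\ref{tab}, $v<\gamma$.
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$(p,a,b)$&$(\frac52,4,4)$&$(4,3,3)$&$(4,2,4)$&$(2,8,2)$&$(3,4,2)$&$(2,3,2)$\\
\midrule
phase&$\frac2{\bar p+2}$&$\frac2{2\bar p-1}$&$\frac w{1-\bar p\theta}$&$\frac u{1+2\theta}$&$v+\frac\theta{2\bar p-1}$&$\frac v{1-\theta}$\\[1mm]
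$\gamma$&$4/9$&$2/7$&$1/4$&$3/7$&$3/10$&$1/5$\\
$\gamma_0$&$2/5$&$1/4$&$0$&$3/8$&$1/4$&$1/6$\\
\bottomrule
\end{tabular}
\caption{One point in each phase, with the minimax and ERM exponents.}\label{tab}
\end{table}

\section{The Learning Algorithm}\label{sec:alg}

Since $\Tp\subset\mathcal T_2$ for $p<2$, it suffices to treat $p\ge2$. We start with a routine for inputs in the unit ball. Its parameters are an effective sample size $m>0$ and an accuracy $0<\varepsilon\le\min\{1,m\}$.

\medskip\noindent\textbf{Algorithm 1: Corrected Ridge Regression.}\\
\textbf{Input:} $m$, $\varepsilon$, and three independent blocks $I_1,I_2,I_3$ of $n$ samples each.
\begin{enumerate}
\item Set $\lambda=\min\{m,1/\varepsilon\}$ and $h=(\varepsilon/\min\{1,m\})^{1/2}$.
\item If $\varepsilon m\ge1$, let $S_0$ minimize $\sum_{I_1}\|y_i-Sx_i\|^2+\lambda\|S\|_{S_2}^2$. Otherwise let $S_0=0$.
\item With $A=\sum_{I_2}x_ix_i^*$ and $G(s)=n(A+s)^{-1}$, form
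\[
M=\frac1{50}\Big(h\,G(400)+\sqrt{\varepsilon\lambda}\sum_{j\ge0:\ 8^j\le\lambda}4^{-j}\,G(400\cdot8^{-j}\lambda)\Big).
\]
\item Form $\wh\Gamma=\frac1n\sum_{I_3}(y_i-S_0x_i)x_i^*$.
\end{enumerate}
\textbf{Output:} $\wh S=S_0+\wh\Gamma M$.
\medskip

Given $\pi,\sigma,D>0$, write
\[
m=n\pi,\qquad\beta=D\sqrt\pi/\sigma,\qquad z=\beta^p/m.
\]
Call $\varepsilon\in(0,\min\{1,m\}]$ \emph{admissible} if one of the following holds:
\begin{enumerate}
\item[(A)] $m\ge1$ and $\varepsilon\ge z^{\gamma_p}$;
\item[(B)] $p\le3$, $1\le m\le1/\varepsilon$ and $\varepsilon\ge\max\{(\beta^4/m)^{1/3},z^{2/(2p-1)}\}$;
\item[(C)] $m<1$ and $\varepsilon\ge(\beta^{2p}/m)^{1/(2p-1)}$.
\end{enumerate}
The next lemma is the core of the upper bound. It treats several disjoint parts of the data at once.

\begin{lemma}\label{lem:core}
Let $(x^{(k)},y^{(k)})$ be finitely many measurable functions of one observation, with at most one $x^{(k)}$ nonzero at a time. Assume
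\[
\|x^{(k)}\|\le1,\qquad \E\|x^{(k)}\|^2\le\pi_k,\qquad \E\|y^{(k)}\|^2\le\sigma_k^2,
\]
and let $\varepsilon_k$ be admissible for $(\pi_k,\sigma_k,D_k)$. Run Algorithm 1 on each pair, using the same three blocks of observations, to obtain $\wh S_k$. Let $L_k$ be the risk of the $k$th pair, and put
\[
\Xi=\sum_k\Big(L_k(\wh S_k)-\inf_{\|T\|_{S_p}\le D_k}L_k(T)\Big),\qquad\bar\varepsilon=\sum_k\sigma_k^2\varepsilon_k.
\]
Then $\E\,\Xi\le C\bar\varepsilon$ for an absolute constant $C$. If also $\|y^{(k)}\|\le\eta$ for all $k$, then $\Xi\le C(\bar\varepsilon+\eta^2/n)$ with probability at least $1/4$.
\end{lemma}

We apply it to the shells
\[
\mathcal X_0=\{\|x\|\le2^{1/a}\},\qquad \mathcal X_k=\{2^{k/a}<\|x\|\le2^{(k+1)/a}\}\quad(k\ge1).
\]
Put $\pi_k=2^{-k}$, $D_k=2\pi_k^{-1/a}$ and $n=\lfloor N/3\rfloor$. Let $\pi_*=n^{-1/(1-p\theta)}$ if $\theta\le0$, and $\pi_*=n^{-1/(1-\theta)}$ if $\theta>0$. For $\pi_*\le\pi\le1$, with $m=n\pi$, $\beta=\pi^\theta$ and $z=\beta^p/m$, define
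\begin{equation}\label{eq:eps}
\varepsilon(\pi)=\begin{cases}
(\beta^{2p}/m)^{1/(2p-1)},&m<1,\\
\max\{(\beta^4/m)^{1/3},z^{2/(2p-1)}\},&p\le3\text{ and }1\le m<\beta^{-2},\\
z^{\gamma_p},&\text{otherwise}.
\end{cases}
\end{equation}

\medskip\noindent\textbf{Algorithm 2: Regression by Shells.}\\
\textbf{Input:} $N$ samples. If $N<3$ or $\gamma=0$, return $0$.\\
\textbf{Compute:} for each $k$ with $\pi_k\ge\pi_*$, the output $\wh S_k$ of Algorithm 1 on
\[
(x^{(k)},y^{(k)})=(x/D_k,\,y)\one\{x\in\mathcal X_k\},\qquad m=n\pi_k,\quad\varepsilon=\varepsilon(\pi_k).
\]
\textbf{Output:} $\wh f(x)=\wh S_kx/D_k$ on these shells, and $\wh f(x)=0$ elsewhere.
\medskip

Each $\wh S_k$ vanishes on the orthogonal complement of the sample inputs and takes values in the span of the sample outputs. The computation thus reduces to linear algebra with matrices of size at most $N$, on $O(\log N)$ shells.

\section{Proofs of Formal Results}\label{sec:proofs}

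Most of the lower bounds share one construction. Fix $\pi\in(0,1]$ and $d\in\mathbb N$. In the lower bounds we write
\[
\rho=\pi^{-1/a},\qquad\eta=\pi^{-1/b},\qquad\beta=\rho/\eta=\pi^\theta,\qquad m=N\pi.
\]
Let $e_1,\dots,e_d\in\mathcal H_x$ be orthonormal. Let $\psi_1,\dots,\psi_d\in\mathcal H_y$ be orthonormal if $p\ge2$, and all equal to one unit vector if $p<2$. An \emph{atomic law} gives mass $1-\pi$ to $(0,0)$ and the rest to the points $(\rho e_j,\pm\eta\psi_j)$. It belongs to $\Pab$, and $L(0)=\pi\eta^2=\pi^w$. For $\xi\in\{\pm1\}^d$, the operator
\[
T_{\xi,t}=\frac t\beta\sum_j\xi_j\psi_je_j^*
\]
maps $\rho e_j$ to $t\xi_j\eta\psi_j$, and lies in $\Tp$ when $0\le t\le\beta d^{-1/\bar p}$. We draw $\xi$ uniformly and bound the average excess risk. The \emph{gain} of a predictor $f$ is $L(0)-L(f)$.

\subsection{Proof of Theorem \ref{thm:erm}}

\paragraph{Upper bound.} Let $\Gamma_0=\E yx^*$, and let $\wh\Sigma,\wh\Gamma_0$ be the empirical versions of $\Sigma,\Gamma_0$. The exponent conjugate to $q$ is $1/\gamma_0\ge p$. For $T\in\Tp$, both $T$ and $T^*T$ have norm at most one in that Schatten class. Expanding the square and using H\"older's inequality,
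\[
\Ex(\wh T_N)\le2\|\wh\Sigma-\Sigma\|_{S_q}+4\|\wh\Gamma_0-\Gamma_0\|_{S_q}.
\]
Since $\gamma_0\le u$ and $\gamma_0\le v$, we have $\E\|xx^*\|_{S_q}^q\le1$ and $\E\|yx^*\|_{S_q}^q\le1$. Symmetrize, and apply \eqref{eq:CM} to one random sign at a time. Each of the two norms above then has $L^q$ norm at most $2N^{1/q-1}=2N^{-\gamma_0}$.

\paragraph{Lower bound.} For $p\le2$, the bound $N^{-1/2}$ follows from Theorem~\ref{thm:main}(iii), proved independently below. For $p>2$, take $\pi=1$ and $d=16N$, with $(x,y)=(e_j,\xi_j\psi_j)$ for uniform $j$. Unobserved indices contribute no positive gain on average. By \eqref{eq:col}, the observed ones contribute at most
\[
\frac2d\sum_{j\text{ observed}}\|\wh Te_j\|\le\frac{2N^{1-1/p}}d\le\frac12d^{-1/p}.
\]
The gain of $T_{\xi,t}$ with $t=d^{-1/p}$ is $2t-t^2\ge d^{-1/p}$. This gives the bound $N^{-1/p}$.

If $\theta\ge0$, then $v\le u$. Take $d=1$ and $\pi=1/(4N)$, with output sign $\xi_1$. A nonzero sample appears with probability at most $1/4$, and an operator in $\Tp$ gains at most $2\pi\rho\eta=2\pi^v$. So a proper rule gains at most $\pi^v/2$ on average. The operator $T_{\xi,\beta}$ gains $\pi^w(2\beta-\beta^2)\ge\pi^v$. This gives $N^{-v}$.

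If $\theta<0$, then $u<v$. Let $s=(2N)^{-u/2}$, and let $P_0$ be uniform on $\{(0,0),(se_1,s\psi_1)\}$. Obtain $P_1$ by moving mass $1/(4N)$ from $(0,0)$ to $((2N)^{1/a}e_1,0)$. Both laws are in $\Pab$. The excess risks of $T$ under them are $\frac12s^2\|Te_1-\psi_1\|^2$ and $s^2\|Te_1-\psi_1/2\|^2$, whose sum is at least $s^2/16$. The laws of the two samples are within total variation distance $1/4$. This gives $N^{-u}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\paragraph{Part (i).} Since $\Ex(0)\le1$, assume $N\ge3$ and $\gamma>0$. As before, $p\ge2$. Markov's inequality gives $P(x\in\mathcal X_k)\le\pi_k$, and H\"older's inequality gives $\E\|y^{(k)}\|^2\le\pi_k^w$. We may therefore take $\sigma_k=2\pi_k^{w/2}$, for which $D_k\sqrt{\pi_k}/\sigma_k=\pi_k^\theta$. With $\wh S_k=0$ on the unused shells,
\[
L(\wh f)=\sum_kL_k(\wh S_k),\qquad L(T)=\sum_kL_k(D_kT).
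\]
For $T\in\Tp$, Cauchy--Schwarz gives
\[
L_k(0)-L_k(D_kT)\le\min\{\sigma_k^2,2\sigma_kD_k\sqrt{\pi_k}\}\lesssim\min\{\pi_k^w,\pi_k^v\}.
\]
Summing over $\pi_k<\pi_*$ yields $O(\pi_*^w)$ if $\theta\le0$ and $O(\pi_*^v)$ if $\theta>0$. Both are $O(n^{-\gamma})$.

Next we check that \eqref{eq:eps} is admissible. If $\theta\le0$, then $\pi\ge\pi_*$ means $m\ge\beta^p\ge1$. The third line applies, $z\le1$, and (A) holds. If $\theta>0$, then $\beta\le1$, and $\pi\ge\pi_*$ means $m\ge\beta$. In the first line this gives $\varepsilon\le m$, so (C) holds. In the second line $\beta^2<1/m$ and $p\le3$ give $\varepsilon\le1/m$, so (B) holds. In the third line $z\le1$, so (A) holds.

By Lemma~\ref{lem:core}, it remains to sum $F(\pi)=\pi^w\varepsilon(\pi)$ over dyadic $\pi\in[\pi_*,1]$. If $a=\infty$, only the shell $k=0$ is nonempty, and $F(1)=n^{-\gamma_p}$. In general $F$ is continuous and has the following values at the endpoints of its pieces:
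\[
\begin{array}{lll}
\text{case}&\pi&F(\pi)\\\hline
\text{always}&1&n^{-\gamma_p}\\
\theta\le0&\pi_*&n^{-w/(1-p\theta)}\\
\theta>0,\ p\le3&n^{-1/(1+2\theta)}&n^{-u/(1+2\theta)}\\
\theta>0&n^{-1}&n^{-v-\theta/(2p-1)}\\
\theta>0&\pi_*&n^{-v/(1-\theta)}
\end{array}
\]
On each piece $\log F$ is convex in $\log\pi$. Hence $F$ lies below the power function that interpolates its endpoint values, and the exponent of this function does not depend on $n$. If the endpoint values differ, the sum over the piece is bounded by a geometric series and is $O(n^{-\gamma})$. If they agree, it is $O(\log(en))$ times their common value. That value equals $n^{-\gamma}$ only when two entries of \eqref{eq:gamma} attain the minimum, and is polynomially smaller otherwise. Thus $\bar\varepsilon\lesssim\ell_nn^{-\gamma}$, proving (i).

\paragraph{Part (ii).} Let $\Lambda=\log(4/\delta)$, $K=\lceil4\Lambda\rceil$ and $n=\lfloor N/(6K)\rfloor$. If $n=0$ or $\gamma=0$, return zero. Otherwise set $\eta=n^{1/b}$, and replace every observation with $\|y\|>\eta$ by $(0,0)$. The resulting law is in $\Pab$. Its risk $\widetilde L$ satisfies $\widetilde L(T)\le L(T)$ for every operator $T$. For a predictor with $\|f\|_\infty\le\eta$,
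\begin{equation}\label{eq:trunc}
L(f)\le\widetilde L(f)+4\E\big[\|y\|^2\one\{\|y\|>\eta\}\big]\le\widetilde L(f)+4n^{-w}.
\end{equation}

Run Algorithm 2 on $K$ disjoint groups of $3n$ modified samples. Project the predictions onto the ball of radius $\eta$, which cannot increase $\widetilde L$, and call the results $f_1,\dots,f_K$. Let $f_*$ have the least $\widetilde L$ among them. Since $\eta^2/n=n^{-w}$, the second claim of Lemma~\ref{lem:core} and the proof of (i) show that
\begin{equation}\label{eq:best}
\widetilde L(f_*)\le\inf_{T\in\Tp}L(T)+C(\ell_nn^{-\gamma}+n^{-w})
\end{equation}
except with probability $(3/4)^K\le\delta/4$.

Condition on the $f_j$. At least $N/2$ modified samples remain; denote their empirical risk by $\wh L$ and their empirical $L^2$ norm by $|\cdot|$. Choose $i$ minimizing $\wh L(f_i)$. Then choose $f'$ minimizing $\wh L$ among the midpoints $(f_i+f_j)/2$, and output $\wh f=(f_i+f')/2$. Two uses of the parallelogram law give
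\begin{align*}
\wh L(f')&\le\wh L(f_*)-\tfrac14|f_i-f_*|^2,\\
\wh L(\wh f)&\le\wh L(f_*)-\tfrac18|f_i-f_*|^2-|\wh f-f_i|^2\le\wh L(f_*)-\tfrac19|\wh f-f_*|^2.
\end{align*}
For each of the $K^2$ functions $f=(3f_j+f_{j'})/4$, put
\[
\zeta_f=\|y-f(x)\|^2-\|y-f_*(x)\|^2+\tfrac19\|f(x)-f_*(x)\|^2.
\]
Under the modified law, $|\zeta_f|\le5\eta\|f(x)-f_*(x)\|\le10\eta^2$. Write $\bar\zeta_f$ for the empirical mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all these functions satisfy
\[
\E\zeta_f\le\bar\zeta_f+\tfrac19\E\|f(x)-f_*(x)\|^2+C\eta^2\Lambda/N.
\]
The output is one of them, and $\bar\zeta_{\wh f}\le0$. So $\widetilde L(\wh f)\le\widetilde L(f_*)+Cn^{-w}$. Combining this with \eqref{eq:trunc}, \eqref{eq:best} and $n\gtrsim N/\Lambda$ proves the bound. Finally, $\gamma\le w$ if $a\le b$ by \eqref{eq:gamma}, and $\gamma\le1/2\le w$ if $b\ge4$.

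\paragraph{Part (iii).} Three families of atomic laws produce all the entries of \eqref{eq:gamma}.

\emph{Noisy signs.} Let $j$ be uniform and let the output sign have mean $t\xi_j$, where
\[
t\le\min\{1/4,\beta d^{-1/\bar p}\},\qquad t^2m\le d/16.
\]
The regression function is $T_{\xi,t}\in\Tp$, so
\[
\Ex(f)\ge\frac\pi d\sum_j\|f(\rho e_j)-t\xi_j\eta\psi_j\|^2.
\]
Flipping one $\xi_j$ changes the law of the sample by Kullback--Leibler divergence $\frac mdt\log\frac{1+t}{1-t}\le1/4$, and hence by total variation at most $1/2$. The two possible values of the $j$th summand add up to at least $2t^2\eta^2$. Summing over $j$, as in Assouad's lemma, the average excess risk is at least $\pi^wt^2/2$. The following choices meet the constraints:
\[
\begin{array}{lllll}
\text{case}&\pi&d&t&\text{order of }\pi^wt^2\\\hline
\text{always}&1&\lceil N^{\bar p/(\bar p+2)}\rceil&d^{-1/\bar p}/4&N^{-2/(\bar p+2)}\\
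\theta\le0&N^{-1/(1-\bar p\theta)}&\lceil m\rceil&1/4&N^{-w/(1-\bar p\theta)}\\
\theta>0&N^{-1/(1+2\theta)}&1&\beta/4&N^{-u/(1+2\theta)}
\end{array}
\]
Indeed, $m=\beta^{\bar p}\ge1$ in the second row, and $m=\beta^{-2}\ge1$ in the third.

\emph{Decoys.} Suppose $\beta\le1\le m$. Independently of $\xi$, draw a probability vector $Q$ from the Dirichlet law with all $d$ parameters equal to $m/d$. A nonzero observation has one of two equally likely hidden types. A \emph{signal} has uniform index $j$ and sign $\xi_j$. A \emph{decoy} has index drawn from $Q$ and a fresh fair sign. If $\ip{f(\rho e_j),\psi_j}=\eta\alpha_j$, the gain of $f$ is at most
\begin{equation}\label{eq:gain}
\pi^w\sum_j\big(\alpha_j\xi_j/d-\alpha_j^2Q_j/2\big).
\end{equation}

Let $N'$ be the number of nonzero samples, and fix one of them. Condition on all other samples and their types. The probability that this sample is a decoy with a specified index and sign is at least $\frac14\cdot\frac{m/d}{m+N'}$, by Dirichlet conjugacy. The corresponding probability for a signal is at most $1/(2d)$. Thus its posterior probability of being a decoy is at least $m/(3(m+N'))$. Given all types, if a decoy has index $j$, the posterior mean of $Q_j$ is at least $1/(m+N')$. Every observed index therefore satisfies
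\[
\E[Q_j\mid\text{sample}]\ge\frac m{3(m+N')^2}.
\]
Maximizing over $\alpha_j$, an observed index contributes at most $3(m+N')^2/(2md^2)$ to the posterior mean of the sum in \eqref{eq:gain}. An unobserved index contributes at most zero, because its sign is still uniform. Since $N'$ is binomial with mean $m\ge1$, we have $\E N'(m+N')^2\le10m^3$. The average gain of any rule is thus at most $15\pi^wm^2/d^2$.

Choose $d=\lceil(120m^2/\beta)^{\bar p/(2\bar p-1)}\rceil$ and $t=\beta d^{-1/\bar p}/2$. Then $15m^2/d^2\le t/4$, while $T_{\xi,t}$ gains $\pi^w(t-t^2)\ge\pi^wt/2$. The average excess risk is at least
\[
\pi^wt/4\gtrsim\pi^w(\beta^{2\bar p}/m^2)^{1/(2\bar p-1)}.
\]
Taking $\pi=1$ gives $N^{-2/(2\bar p-1)}$. When $\theta>0$, taking $\pi=1/N$ gives $N^{-v-\theta/(2\bar p-1)}$.

\emph{One rare atom.} Let $\theta>0$ and $d=1$, with output sign $\xi_1$. A nonzero sample appears with probability at most $m$, so any rule gains at most $m\pi^w$ on average. The operator $T_{\xi,\beta}$ gains at least $\beta\pi^w=\pi^v$. For $\pi=(2N)^{-1/(1-\theta)}$ we have $m=\beta/2$, which gives $N^{-v/(1-\theta)}$. This proves (iii). \qed

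\medskip
For Remark~\ref{rem:conf}, use the last family with $\pi=1/(4N)$. With probability at least $3/4$ all samples are zero. Any predictor has nonpositive gain for at least one of the two signs, and its excess risk is then at least $\pi^v$.

\subsection{Proof of Lemma \ref{lem:core}}

Until the last step we consider one pair and omit the index $k$. All constants in this subsection are absolute. We need one fact about ridge regression and one about resolvents.

When $\varepsilon m\ge1$, we have $\lambda=1/\varepsilon\ge1$. In this case let $J(S)=L(S)+\frac\lambda n\|S\|_{S_2}^2$, let $S_*$ be its minimizer, and put $\Delta=J(S_0)-J(S_*)$. When $\varepsilon m<1$, put $\Delta=0$. In both cases $L(S_0)\le\sigma^2+\Delta$.

\begin{lemma}\label{lem:ridge}
We have $\E\Delta\le8\sigma^2\varepsilon$ and $\E\|S_0\|_{S_2}^2\le n\sigma^2\varepsilon$.
\end{lemma}
\begin{proof}
Assume $\varepsilon m\ge1$, and let $E_0=\E\|y_1-S_0x_1\|^2$, where $1\in I_1$. Comparing the empirical objective at $S_0$ and at $S_*$ gives
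\[
E_0+\tfrac\lambda n\E\|S_0\|_{S_2}^2\le J(S_*)\le\sigma^2,
\]
which proves the second claim. Let $S^-$ be the ridge solution without sample $1$. The normal equations give
\[
S_0-S^-=(y_1-S_0x_1)x_1^*\Big(\lambda+\sum_{i\in I_1\setminus\{1\}}x_ix_i^*\Big)^{-1},
\]
so $\|S_0-S^-\|_{\rm op}\le\|y_1-S_0x_1\|/\lambda$. Also $\E L(S^-)=\E\|y_1-S^-x_1\|^2$. Two triangle inequalities in $L^2$ now yield $\E L(S_0)\le(1+2/\lambda)^2E_0\le E_0+8\sigma^2/\lambda$. The first claim follows.
\end{proof}

\begin{lemma}\label{lem:res}
Let $s\ge400$ and $G=G(s)$. Then:
\begin{enumerate}
\item[(a)] $\E G\succeq n(n\Sigma+s)^{-1}$;
\item[(b)] $\E G\Sigma G\preceq2\E G$ and $\|\E G\Sigma G\|_{\rm op}\le2n\min\{1,m\}/s$;
\item[(c)] for a fixed Hilbert--Schmidt operator $\Gamma$, the standard deviation of $X=\Tr(\Gamma G\Gamma^*)$ is at most $\E X/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is operator convexity of the inverse. For (b), let $R=(A+s)^{-1}$. Let $x'$ be a fresh input, $A'=A+x'x'^*$ and $R'=(A'+s)^{-1}$. By Sherman--Morrison, $Rx'=(1+x'^*Rx')R'x'$. Exchangeability of the $n+1$ inputs gives
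\[
\E R\Sigma R\preceq(1+1/s)^2\,\E R'x'x'^*R'\preceq\frac2{n+1}\E R'A'R'\preceq\frac2n\E R.
\]
This is the first claim of (b). The second follows from $G\preceq n/s$ and $\|G\Sigma G\|_{\rm op}\le nm/s^2$.

For (c), let $l_i=x_i^*Rx_i\le1/(1+s)$ for $i\in I_2$. Deleting sample $i$ from $A$ increases $X$ by $d_i=n\|\Gamma Rx_i\|^2/(1-l_i)$. We have
\[
d_i\le\frac{Xl_i}{1-l_i}\le\frac Xs,\qquad \sum_id_i\le2n\Tr(\Gamma RAR\Gamma^*)\le2X.
\]
By Efron--Stein, $\operatorname{Var}X\le\E X^2/200$, so $\operatorname{Var}X\le(\E X)^2/199$.
\end{proof}

\paragraph{Step 1: the effect of the correction.} The weights of the resolvents in $M$ sum to at most $(1+4/3)/50\le1/20$. By Cauchy--Schwarz and Lemma~\ref{lem:res}(b),
\begin{equation}\label{eq:M1}
\E M\Sigma M\preceq\tfrac1{10}\E M.
\end{equation}
Apply Minkowski's inequality to $\Sigma^{1/2}Me$ for unit vectors $e$. The same lemma gives
\begin{equation}\label{eq:M2}
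\|\E M\Sigma M\|_{\rm op}^{1/2}\lesssim h\sqrt{n\min\{1,m\}}+\sqrt{\varepsilon\lambda}\sum_{j\ge0}4^{-j}\sqrt{n8^j/\lambda}\lesssim\sqrt{n\varepsilon}.
\end{equation}

Write $\E_1$ for expectation given block $I_1$. For a fresh pair $(x,y)$, put
\[
r=y-S_0x,\qquad\Gamma=\E_1rx^*,\qquad g=\Tr(\Gamma\,\E M\,\Gamma^*)\ge0.
\]
Expanding the risk,
\begin{equation}\label{eq:Z}
L(\wh S)=L(S_0)-2g+Z,\qquad Z=2\big(g-\ip{\Gamma,\wh\Gamma M}\big)+\|\wh\Gamma M\|_\Sigma^2.
\end{equation}
Given $I_1$, the operator $\wh\Gamma$ is an empirical mean with expectation $\Gamma$, independent of $M$. So the first term of $Z$ has conditional mean zero. By \eqref{eq:M1} and \eqref{eq:M2},
\begin{equation}\label{eq:quad}
\E_1\|\wh\Gamma M\|_\Sigma^2\le\E_1\|\Gamma M\|_\Sigma^2+\frac{L(S_0)}n\|\E M\Sigma M\|_{\rm op}\le\frac g{10}+C(\sigma^2\varepsilon+\Delta).
\end{equation}

\paragraph{Step 2: comparison of $S_0$ with the ball.} Fix $T$ with $\|T\|_{S_p}\le D$. Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\nu_i/n$. Put $t_i=\|Te_i\|$ and $c_i=\|\Gamma e_i\|$. Then
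\begin{equation}\label{eq:budget}
\sum_i\nu_i\le m,\qquad\sum_it_i^p\le D^p,\qquad\sum_ic_i\le\sqrt{\pi L(S_0)}.
\end{equation}
The second bound is \eqref{eq:col}. For the third, the variables $e_i^*x$ are orthogonal in $L^2$, so Bessel's inequality gives $\sum_{\nu_i>0}nc_i^2/\nu_i\le L(S_0)$. Since $c_i=0$ when $\nu_i=0$, Cauchy--Schwarz finishes the bound.

We claim that
\begin{equation}\label{eq:cmp}
L(S_0)-L(T)\le2\Delta+\frac{\one\{\varepsilon m\ge1\}}n\sum_i\min\{\nu_i,\lambda\}t_i^2+2\sum_{\nu_i\le\lambda}c_it_i.
\end{equation}
If $\varepsilon m<1$, then $S_0=0$ and all $\nu_i\le m=\lambda$, so this follows from $L(0)-L(T)\le2\ip{\Gamma,T}$.

Otherwise write $T=U+V$, where $U$ is $T$ composed with the projection onto the finitely many $e_i$ with $\nu_i>\lambda$. Let $\omega=\|U-S_*\|_\Sigma$. Since $J(S)-J(S_*)\ge\|S-S_*\|_\Sigma^2$,
\[
L(U)+\tfrac\lambda n\|U\|_{S_2}^2\ge L(S_0)-\Delta+\omega^2,\qquad\|S_0-U\|_\Sigma\le\sqrt\Delta+\omega.
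\]
Using $y-Ux=r+(S_0-U)x$, we also have
\begin{align*}
L(T)&\ge L(U)-2\ip{\Gamma,V}-2(\sqrt\Delta+\omega)\|V\|_\Sigma+\|V\|_\Sigma^2\\
&\ge L(U)-2\ip{\Gamma,V}-\Delta-\omega^2-\|V\|_\Sigma^2.
\end{align*}
Adding these bounds proves \eqref{eq:cmp}.

\paragraph{Step 3: absorbing the linear term.} By Lemma~\ref{lem:res}(a), $g\ge\sum_i\phi_ic_i^2$ for positive numbers $\phi_i$ with
\[
\phi_i\gtrsim nh\quad(\nu_i<1),\qquad\phi_i\gtrsim\frac{n\sqrt{\varepsilon\lambda}}{\lambda^{2/3}\nu_i^{1/3}}\quad(1\le\nu_i\le\lambda).
\]
The first bound uses the first term of $M$. The second uses the term with $\nu_i\le8^{-j}\lambda<8\nu_i$, for which $4^{-j}\ge(\nu_i/\lambda)^{2/3}$. We subtract $g$ from \eqref{eq:cmp} and bound the result in two parts.

For $\nu_i<1$, compare $t_i$ with $\tau=\varepsilon\sigma/\sqrt\pi$. If $t_i\le\tau$, then $2c_it_i\le2\tau c_i$. If $t_i>\tau$, then $2c_it_i-\phi_ic_i^2\le t_i^2/\phi_i\le\tau^{2-p}t_i^p/\phi_i$. By \eqref{eq:budget},
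\[
\sum_{\nu_i<1}(2c_it_i-\phi_ic_i^2)_+\lesssim\varepsilon\sigma\sqrt{L(S_0)}+\sigma^2\frac{z\varepsilon^{2-p}}h\lesssim\sigma^2\varepsilon+\Delta.
\]
The last step uses $z\le h\varepsilon^{p-1}$, which holds under each of (A), (B) and (C).

The remaining terms are absent when $m<1$. For $m\ge1$, let $\kappa=\max\{2/p,2/3\}$. Since $\lambda\ge1$,
\[
\min\{\nu,\lambda\}\le\nu^{1-2/p}\lambda^\kappa\quad(\nu>0),\qquad\lambda^{2/3}\nu^{1/3}\le\nu^{1-2/p}\lambda^\kappa\quad(1\le\nu\le\lambda).
\]
Use $2c_it_i-\phi_ic_i^2\le t_i^2/\phi_i$ for $1\le\nu_i\le\lambda$, and recall that $\varepsilon\lambda\le1$. These terms and the first sum in \eqref{eq:cmp} total at most a constant times
\[
\frac{\lambda^\kappa}{n\sqrt{\varepsilon\lambda}}\sum_{\nu_i>0}t_i^2\nu_i^{1-2/p}\le\frac{\lambda^\kappa D^2m^{1-2/p}}{n\sqrt{\varepsilon\lambda}}=\sigma^2\,\frac{z^{2/p}\lambda^\kappa}{\sqrt{\varepsilon\lambda}},
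\]
by H\"older's inequality. Under (A), the last fraction is at most $z^{2/p}\varepsilon^{-\kappa}\le\varepsilon$, because $\lambda\le1/\varepsilon$ and $1/\gamma_p\ge p(1+\kappa)/2$. Under (B), $\lambda=m$ and $\kappa=2/p$, so it equals $\beta^2/\sqrt{\varepsilon m}\le\varepsilon$.

We have shown that $L(S_0)-g-L(T)\le C(\sigma^2\varepsilon+\Delta)$, uniformly in $T$. Restoring the indices and using \eqref{eq:Z},
\begin{equation}\label{eq:final}
\Xi\le CW-\sum_kg_k+\sum_kZ_k,\qquad W=\bar\varepsilon+\sum_k\Delta_k.
\end{equation}
Lemma~\ref{lem:ridge} gives $\E W\le9\bar\varepsilon$. Together with \eqref{eq:quad}, this proves $\E\,\Xi\le C\bar\varepsilon$.

\paragraph{Step 4: bounded outputs.} Let $\bar g=\sum_kg_k$ and $r_\infty=\eta+\max_k\|S_{0,k}\|_{\rm op}$. Decompose
\[
\sum_k\ip{\Gamma_k,\wh\Gamma_kM_k}=\sum_k\Tr(\Gamma_kM_k\Gamma_k^*)+Y.
\]
By Lemma~\ref{lem:res}(c), applied to each resolvent, the first sum is within $\bar g/10$ of $\bar g$ in conditional $L^1$. Given $I_1$ and $I_2$, $Y$ is the centered empirical mean of $\sum_k\ip{r^{(k)},\Gamma_kM_kx^{(k)}}$. At most one summand is nonzero, and $\|r^{(k)}\|\le r_\infty$. By \eqref{eq:M1},
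\[
\E_1Y^2\le\frac{r_\infty^2}n\sum_k\E_1\|\Gamma_kM_k\|_{\Sigma_k}^2\le\frac{r_\infty^2\bar g}{10n}.
\]
Hence $2\E_1|Y|\le\bar g/10+r_\infty^2/n$. Combining these bounds with \eqref{eq:quad},
\[
\E_1\Big|\sum_kZ_k\Big|\le\tfrac25\bar g+CW+r_\infty^2/n.
\]
By Markov's inequality and \eqref{eq:final}, $\Xi\le C(W+r_\infty^2/n)$ with conditional probability at least $1/2$. The right side is a nonnegative function of block $I_1$. By Lemma~\ref{lem:ridge}, its mean is $O(\bar\varepsilon+\eta^2/n)$. A second use of Markov's inequality completes the proof. \qed

\section{Conclusion}

Learning a Schatten--von Neumann ball does not require bounded data. Two moments on one side and more than two on the other give a polynomial rate, with the optimal exponent \eqref{eq:gamma}. ERM is optimal among proper rules, but it can be polynomially slower than regression by shells, and it can lack a uniform rate altogether.

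Three points remain open. We do not know whether the logarithm on the phase boundaries is necessary. We have not determined the optimal rate at fixed confidence in general when $\gamma>w$, which can happen only for $b<\min\{a,4\}$. Finally, our estimator uses $p$, $B$ and the moment bounds, and an adaptive version would be useful.

\end{document}
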